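# The half-space KPZ equation with flat initial condition: a short proof of the exact solution at the wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barraquand and Le Doussal found a Fredholm determinant for the law of the height at the wall of the half-line KPZ equation with flat initial condition. We prove their formula for every time $t>0$ and every real wall parameter $A$. As in the existing proof, an identity in distribution between two log-gamma polymers reduces it to the full-line formula of Borodin, Corwin and Ferrari, which we quote. The known proof of that identity uses the geometric RSK correspondence and Whittaker functions. We obtain its homogeneous case, the only one needed, from integer moments by elementary inductions. Moments suffice because, when known for all large values of the parameters, they determine the law of a log-gamma partition function. We also prove the continuum limit.

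## I. Introduction

The Kardar–Parisi–Zhang (KPZ) equation [1] models a growing interface, whose height is also the free energy of a directed polymer in a white noise potential. On a half-line the polymer interacts with a wall through a parameter $A$, and Kardar [2] predicted that it binds to the wall when $A<-1/2$. For the flat initial condition, Barraquand and Le Doussal [3] expressed the Laplace transform of the partition function at the wall as a Fredholm determinant. They noticed that the same determinant describes the full-line equation with half-Brownian initial condition. A zero-temperature version of this coincidence goes back to Baik and Rains [4].

The calculation in [3] resums a divergent series of moments, so it is not a proof. A proof follows by combining three works. Barraquand and Wang [5] established the corresponding identity for the log-gamma polymer [6]. They use the geometric RSK correspondence on symmetric polygonal arrays, the Whittaker functions of $\mathfrak{gl}_n$ and $\mathfrak{so}_{2n+1}$, and the Whittaker–Plancherel theorem, with a further argument for the domains where that theorem does not apply. Das and Serio [7, Proposition 1.3] took the continuum limit. The full-line determinant is a theorem of Borodin, Corwin and Ferrari [8], preceded by [9].

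In this paper we keep the full-line theorem [8], which says nothing about walls, and replace the rest of this chain by an elementary argument. It rests on two observations.

1. On the lattice, the law of the weights is an exponential family whose sufficient statistic has compact sublevel sets. An identity of moments for all large parameters can be restricted to these sets, where the moment problem is determinate.
2. Lattice moments are rational in the parameters. They can therefore be compared at unphysical values where the replicas repel. There all integration contours coincide, and no expansion over bound states is needed.

The first observation is an application of the completeness of exponential families [10]. We are not aware of an earlier use of it for polymers. The other ingredients have close precedents, although we prove each in the form we need. Nested contour formulas for log-gamma moments come from Macdonald processes [11]. Checking such formulas through two-body and boundary relations is the method of [12, 13, 14], and [14] also works on imaginary contours. The cancellation between the reflection factor and the sum over endpoints is the idea of [3]. Lemma 4 is a lattice counterpart of the symmetrization used there, and a relative of the Littlewood identities [15]. The continuum limit follows the chaos expansion method of [16].

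Section II fixes the notation and Section III states the theorem. Section IV proves the lattice identity, and Section V takes its continuum limit. Appendix A matches two forms of the kernel, and Appendix B proves the convergence lemma.

## II. Half-space KPZ equation

In the units of [3], the height is $h=\log Z$, where $Z$ solves the stochastic heat equation

$$\partial_tZ=\partial_x^2Z+\sqrt2\,Z\,\xi \tag{1}$$

and $\xi$ is a space-time white noise. Solutions are taken in the mild sense. On the half-line, the condition $\partial_xZ=AZ$ at $x=0$ is imposed on the heat kernel [17]. Put $\nu=A+\frac12$. We compare two solutions:

- $Z_A^X$ solves (1) on $x\ge0$ with initial condition $\mathbf 1_{x\ge X}$. The flat case is $Z_A^f=Z_A^0$.
- $Z^{(A)}$ solves (1) on $\mathbb R$ with initial condition $\mathbf 1_{x\ge0}\,e^{\mathcal B(x)-\nu x}$, where $\mathcal B$ is an independent standard Brownian motion.

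Let $b$ be a Brownian motion started at $0$ with generator $\partial_x^2$, and let $\mathbf E$ average over $b$ alone. Take $y=|b|$ on the half-line and $y=b$ on the full line. For a path weight $W$ and $0<s_1<\dots<s_k<t$, set

$$\rho_k[W](\vec s,\vec x)\,d\vec x=\mathbf E\big[W;\ y_{s_1}\in dx_1,\dots,y_{s_k}\in dx_k\big],\qquad \mathcal Z[W]=\sum_{k\ge0}2^{k/2}\int\rho_k[W]\,d\xi^{\otimes k}.$$

Let $\ell$ be the local time of $b$ at $0$, normalized so that $|b|-\ell$ is a martingale. The half-line heat kernel is the transition kernel of $|b|$ weighted by $e^{-A\ell}$. Iterating the mild equation and reversing time in the noise therefore gives

$$Z_A^X(0,t)\overset{(d)}=\mathcal Z\big[\mathbf 1_{|b_t|\ge X}\,e^{-A\ell_t}\big],\qquad Z^{(A)}(-X,t)\overset{(d)}=\mathcal Z\big[\mathbf 1_{b_t\ge X}\,e^{\mathcal B(b_t-X)-\nu(b_t-X)}\big]. \tag{2}$$

## III. Flat initial condition

**Theorem.** *Let $A\in\mathbb R$ and $t>0$. For every $u>0$,*

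$$\mathbb E\big[e^{-uZ_A^f(0,t)e^{t/12}}\big]=\det(I-K_{u,t})_{\mathbb L^2(0,\infty)}, \tag{3}$$

*where the determinant is given by its Fredholm series and*

$$K_{u,t}(v,v')=\int_{\mathbb R}\frac{2u\,dr}{2u+e^{-r}}\,\phi(v+r)\,\psi(v'+r),$$

$$\phi(v)=\int_{a_z+\mathbf i\mathbb R}\frac{dz}{2\pi\mathbf i}\,\frac{e^{tz^3/3-vz}}{\Gamma(\nu+z)},\qquad \psi(v)=\int_{\mathcal C_{a_w}}\frac{dw}{2\pi\mathbf i}\,e^{-tw^3/3+vw}\,\Gamma(\nu+w).$$

*Here $a_z>0$, the contour $\mathcal C_{a_w}$ consists of the two rays of angles $\pm2\pi/3$ from a point $a_w>-\nu$, and both contours are oriented upwards. Moreover, for every fixed $X\ge0$,*

$$Z_A^X(0,t)\overset{(d)}=2\,Z^{(A)}(-X,t). \tag{4}$$

The only exact solution that we quote is [8, Theorem 1.10(b) and Definition 1.11], with $m=1$, $b_1=-\nu$, $T=2t$ and $S=2u$. After rescaling the variables by $t^{1/3}$ and transposing the kernel, it states that for all real $\nu$ and all $t,u>0$,

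$$\mathbb E\big[e^{-2uZ^{(A)}(0,t)e^{t/12}}\big]=\det(I-\widetilde K)_{\mathbb L^2(0,\infty)},$$

$$\widetilde K(v,v')=\int_{\mathcal C}\frac{dw}{2\pi\mathbf i}\int_{\mathcal C+\frac12}\frac{dz}{2\pi\mathbf i}\,\frac{\pi(2u)^{z-w}}{\sin\pi(z-w)}\,\frac{e^{tz^3/3-vz}}{e^{tw^3/3-v'w}}\,\frac{\Gamma(\nu+w)}{\Gamma(\nu+z)}. \tag{5}$$

The contour $\mathcal C$ runs from $-\frac14-\mathbf i\infty$ to $-\frac14+\mathbf i\infty$ and crosses the real axis to the right of $-\nu$.

Appendix A checks that $\widetilde K=K_{u,t}$. Hence (3) follows from (4) at $X=0$. The identity (4) is in turn immediate from Propositions 1 and 5 below.

## IV. Identity in distribution

### A. Two lattice polymers

Consider two domains in $\mathbb Z^2$: the set $\{i\ge j\}$ with boundary $\{i=j\}$, and the set $\{i\ge1\}$ with boundary $\{i=1\}$. Each site $p$ carries an independent inverse gamma weight $w_p$. Its density is proportional to $w^{-\theta-1}e^{-1/w}$ in the bulk, and $\theta$ is replaced by $\eta$ on the boundary.

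Let $Z(p)$ be the sum, over up-right paths from $(1,1)$ to $p$ inside the domain, of the product of the weights visited. We write $Z=H$ for the first (half-space) domain and $Z=F$ for the second (full-space) one. In both, $Z(i,j)=0$ when $j\le0$, and for $i+j\ge3$

$$Z(i,j)=\begin{cases}w_{i,j}\,\big(Z(i,j-1)+Z(i-1,j)\big)&\text{in the bulk},\\ w_{i,j}\,Z(i,j-1)&\text{on the boundary}.\end{cases} \tag{6}$$

The half-space partition function with a free endpoint is $\overline H(i,j)=\sum_{r\ge0}H(i+r,j-r)$.

**Proposition 1.** *For $\theta,\eta>0$ and $i\ge j\ge1$, we have $\overline H(i,j)\overset{(d)}=F(i,j)$.*

For $i>j$ this is the homogeneous case of [5, Theorem 1.4]. The rest of this section proves it.

### B. From moments to distributions

**Lemma 2.** *Let $P,Q$ be homogeneous real polynomials of the same degree in $w_1,\dots,w_M$, and let $\theta_1,\dots,\theta_M>0$. Under $\mathbb E_\lambda$, let the $w_r$ be independent inverse gamma variables with parameters $\lambda\theta_r$. Suppose that for each $k$ we have $\mathbb E_\lambda P^k=\mathbb E_\lambda Q^k$ for all sufficiently large $\lambda$. Then $P$ and $Q$ have the same law under $\mathbb E_1$.*

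*Proof.* Write $w_r=e^{-x_r}/\lambda$. The density of $x$ is proportional to $e^{-\lambda U(x)}$, where

$$U(x)=\sum_r(e^{x_r}-\theta_rx_r).$$

The function $U$ grows at least linearly at infinity. Put $p(x)=P(e^{-x})$ and $q(x)=Q(e^{-x})$. By homogeneity, the hypothesis says that

$$\int_{\mathbb R^M}(p^k-q^k)\,e^{-\lambda U}dx=0$$

for large $\lambda$, with absolute convergence. By uniqueness of Laplace transforms, the image of $(p^k-q^k)\,dx$ under $U$ vanishes. Hence, for every $R$ and every polynomial $g$,

$$\int_{U\le R}g(p)\,e^{-U}dx=\int_{U\le R}g(q)\,e^{-U}dx.$$

Since $p$ and $q$ are bounded on the compact set $\{U\le R\}$, the Weierstrass theorem extends this to all bounded continuous $g$. Now let $R\to\infty$. ∎

Both $\overline H(i,j)$ and $F(i,j)$ are homogeneous polynomials of degree $L=i+j-1$ in the weights of the two models. For $\theta>c$, a bulk weight has $\mathbb Ew^c=1/[(\theta-1)\cdots(\theta-c)]$, and similarly on the boundary. So for $\theta,\eta>k$ the two $k$-th moments are rational functions of $(\theta,\eta)$. By Lemma 2, it is enough to show that these rational functions coincide.

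We compare them at $\theta=1-2\alpha$ and $\eta=1-\alpha-\beta$, with $\alpha,\beta>0$. Write $(x)_c=x(x+1)\cdots(x+c-1)$. Let $\mathsf E$ be the linear functional on polynomials in the weights that factorizes over sites and satisfies

$$\mathsf E\,w_p^c=\frac1{(2\alpha)_c}\ \text{ in the bulk},\qquad \mathsf E\,w_p^c=\frac1{(\alpha+\beta)_c}\ \text{ on the boundary}.$$

After dropping a common sign $(-1)^{kL}$, what remains to be proved is

$$\mathsf E\,\overline H(i,j)^k=\mathsf E\,F(i,j)^k\qquad(\alpha,\beta>0). \tag{7}$$

### C. Moment formulas

For $p=(i,j)$ put $f_p(z)=(\alpha+z)^{-i}(\alpha-z)^{-j}$. Define

$$\Phi(z_1,\dots,z_k)=\prod_l2z_l\prod_{l<m}\frac{z_l+z_m}{z_l+z_m+1},\qquad \langle G\rangle=\int_{(\mathbf i\mathbb R)^k}G\prod_{l<m}\frac{z_l-z_m}{z_l-z_m+1}\prod_l\frac{dz_l}{2\pi\mathbf i\,(z_l+\beta)}.$$

Call sites $p_l=(i_l,j_l)$ of the domain *ordered* if they lie on one line $i+j=T\ge2$ and $i_1\ge\dots\ge i_k$.

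**Lemma 3.** *For ordered sites,*

$$\mathsf E\prod_{l=1}^kZ(p_l)=\Big\langle\Omega\prod_{l=1}^kf_{p_l}(z_l)\Big\rangle,\qquad \Omega=\begin{cases}\Phi(z_1,\dots,z_k)&\text{if }Z=H,\\ \prod_l(\alpha+z_l)&\text{if }Z=F.\end{cases} \tag{8}$$

*Proof.* On the contours the two-body factors have modulus at most $1$, and the factor depending on $z_l$ alone is $O(|z_l|^{-T})$. So the integrals converge absolutely. We use induction on $T$.

*Initial condition.* Let $T=2$ and close the $z_1$ contour to the right. If $j_1\le0$ there is no pole, and both sides vanish. Otherwise every $p_l$ is $(1,1)$, and the one-body factor of $\Omega\prod f_{p_l}$ is $2z/(\alpha^2-z^2)$ for $H$ and $1/(\alpha-z)$ for $F$. The only pole, $z_1=\alpha$, contributes $1/(\alpha+\beta)$ and multiplies the factor of each remaining $z_m$ by

$$\frac{\alpha^2-z_m^2}{(\alpha+1)^2-z_m^2}\qquad\text{or}\qquad\frac{\alpha-z_m}{\alpha+1-z_m},$$

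respectively. What is left is the same integral in $k-1$ variables, with $\alpha+1$ in place of $\alpha$. The result is $1/(\alpha+\beta)_k=\mathsf E\,w_{1,1}^k$.

*Two rules.* Let $T\ge3$. For a polynomial $P$ of degree at most one in each variable, put $[P]=\langle P\,\Omega\prod f_{p_l}\rangle$. This integral still converges absolutely. We claim that

$$[z_{l+1}P]=[(z_l+1)P]\quad\text{if $p_l=p_{l+1}$ and $P$ does not involve $z_l,z_{l+1}$}, \tag{9}$$

$$[z_kP]=-\beta\,[P]\quad\text{if $p_k$ is on the boundary and $P$ does not involve $z_k$}. \tag{10}$$

For (9), the factor $z_l-z_{l+1}+1$ cancels a denominator and leaves an integrand antisymmetric in $z_l,z_{l+1}$. For (10), the factor $z_k+\beta$ cancels a denominator. For $H$ the integrand is then odd in $z_k$. For $F$ it is $O(|z_k|^{-2})$ and has no pole in $\operatorname{Re}z_k\le0$. In each case the integral is zero.

*Induction step.* Group equal sites into clusters, apply (6) at each site, and expand by the binomial theorem. Within each cluster, list the copies of $(i,j-1)$ before those of $(i-1,j)$. The resulting sites are ordered, and

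$$f_{(i,j-1)}=(\alpha-z)f_{(i,j)},\qquad f_{(i-1,j)}=(\alpha+z)f_{(i,j)}.$$

By induction, the left side of (8) equals $[P]$, where $P$ has one factor for each cluster. We show that each factor may be replaced by $1$.

A bulk cluster, with its variables relabelled $z_1,\dots,z_c$, has the factor $P_c/(2\alpha)_c$, where

$$P_c=\sum_{n=0}^c\binom cn\prod_{l\le n}(\alpha-z_l)\prod_{l>n}(\alpha+z_l).$$

Pascal's rule gives

$$P_c=(\alpha-z_1)\,P_{c-1}(z_2,\dots,z_c)+(\alpha+z_c)\,P_{c-1}(z_1,\dots,z_{c-1}).$$

By induction on $c$, we may replace $P_c$ inside the bracket by $(2\alpha)_{c-1}(2\alpha+z_c-z_1)$. Rule (9) replaces $z_c-z_1$ by $c-1$, which gives $(2\alpha)_c$.

A boundary cluster of size $c$ has the factor $\prod_{r=0}^{c-1}(\alpha-z_{k-r})/(\alpha+\beta)_c$. Taking $r=0,1,\dots,c-1$ in turn, rules (9) and (10) replace $z_{k-r}$ by $-\beta-r$. The factor becomes $1$. Thus $[P]=[1]$. ∎

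### D. Sum over the endpoints

The two formulas (8) differ only in $\Omega$. Summing over the endpoints converts one into the other, because of the following identity. We write $z_I=(z_l)_{l\in I}$ and $\Phi(\varnothing)=1$.

**Lemma 4.** *For every $c\ge0$,*

$$\sum_{I\subset\{1,\dots,c\}}\frac{\prod_{l\in I}(\alpha-z_l)}{\Phi(z_I)}\prod_{l\in I,\ m\notin I}\frac{z_l-z_m-1}{z_l-z_m}=\frac{\prod_{l=1}^c(\alpha+z_l)}{\Phi(z_1,\dots,z_c)}. \tag{11}$$

*Proof.* Let $D_c$ be the difference of the two sides, so that $D_0=0$. View it as a rational function of $z_c$, with the other variables generic. Since $D_c$ is symmetric, the simple poles at $z_c=z_l$ cancel. The remaining poles are simple and lie at $0$ and at the points $-z_l$. We have

$$\lim_{z_c\to\infty}D_c=\tfrac12D_{c-1},\qquad \operatorname*{Res}_{z_c=0}D_c=\frac\alpha2\,D_{c-1}\prod_{l<c}\frac{z_l+1}{z_l},$$

$$\operatorname*{Res}_{z_c=-z_{c-1}}D_c=\frac{z_{c-1}^2-\alpha^2}{4z_{c-1}^2}\,D_{c-2}\prod_{l<c-1}\frac{(z_l+1)^2-z_{c-1}^2}{z_l^2-z_{c-1}^2}.$$

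In the limit, the sets with $c\notin I$ and $c\in I$ acquire the factors $1$ and $-\frac12$. In the residues, only the sets containing $c$, respectively $c-1$ and $c$, contribute. Every other variable supplies the displayed factor whether or not its index is in $I$.

By induction and symmetry, $D_c$ has no pole and vanishes at infinity. Hence $D_c=0$. ∎

*Proof of (7).* Let $p=(i,j)$ with $j\ge0$, let $0\le c\le k$, and let $p,p_{c+1},\dots,p_k$ be ordered half-space sites. We claim that

$$\mathsf E\Big[\overline H(p)^c\prod_{l>c}H(p_l)\Big]=\Big\langle G\,\frac{\prod_{l\le c}(\alpha+z_l)}{\Phi(z_1,\dots,z_c)}\Big\rangle,\qquad G=\Phi(z_1,\dots,z_k)\prod_{l\le c}f_p(z_l)\prod_{l>c}f_{p_l}(z_l). \tag{12}$$

The denominator cancels against factors of $G$, so the integral converges as before. For $c=0$, (12) is Lemma 3. For $c\ge1$ and $j=0$ both sides vanish, as we see by closing the $z_1$ contour to the right.

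We continue by induction on $j$, with $i+j$ fixed. For $p'=(i+1,j-1)$ we have $\overline H(p)=\overline H(p')+H(p)$ and $(\alpha+z)f_{p'}=(\alpha-z)f_p$. The left side of (12) therefore equals

$$\sum_{n=0}^c\binom cn\Big\langle G\,\frac{\prod_{l\le n}(\alpha-z_l)}{\Phi(z_1,\dots,z_n)}\Big\rangle. \tag{13}$$

The function $G$ is symmetric in $z_1,\dots,z_c$. The weight in $\langle\cdot\rangle$ is a symmetric function of these variables times

$$\prod_{l<m\le c}\frac{z_l-z_m-1}{z_l-z_m}.$$

In any number of variables, the average of this product over permutations is $1$. Indeed, the antisymmetrized numerator is divisible by the Vandermonde polynomial and has the same top-degree part.

Now average the $n$-th integrand of (13) over the permutations of $z_1,\dots,z_c$. Do so first within the blocks $\{1,\dots,n\}$ and $\{n+1,\dots,c\}$, then over the $\binom cn$ choices of the first block. Summing over $n$ produces the left side of (11), times a symmetric factor. The same averaging in (12) produces the right side of (11), times the same factor. This proves (12).

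For $c=k$, the right side of (12) is $\langle\prod_l(\alpha+z_l)f_p(z_l)\rangle$, which equals $\mathsf E\,F(p)^k$ by Lemma 3. This proves (7) and Proposition 1. ∎

## V. Continuum limit

Fix $A\in\mathbb R$, $t>0$ and $X\ge0$. Let $j\to\infty$, with

$$d=1+\lfloor X\sqrt{j/t}\rfloor,\qquad i=j+d,\qquad L=i+j-1,\qquad a=\sqrt{L/(2t)},$$

so that $d/a\to X$. Take $\theta=2a+1$ and $\eta=a+A+1$.

**Proposition 5.** *In distribution, $2a^L\,\overline H(i,j)\to Z_A^X(0,t)$ and $a^LF(i,j)\to Z^{(A)}(-X,t)$.*

Let $S_0/a,S_1/a,\dots$ be the successive positions of $b$ each time it has moved by $1/a$. Then $S$ is a simple random walk, and its steps take i.i.d. times of mean $1/(2a^2)=t/L$. Hence $S_{\lfloor2a^2s\rfloor}/a\to b_s$ uniformly on $[0,t]$, in probability. Put $Y=|S|$ if $y=|b|$, and $Y=S$ if $y=b$. Both limits come from the next lemma, proved in Appendix B.

**Lemma 6.** *Let $\zeta_{m,x}$, for $0\le m<L$ and $m+x$ even, be independent and centered, with variances at most $C/a$. Suppose that $\zeta_{m,x}$ has the law of $2aw-1$ for a bulk weight $w$, except possibly when $x=0$ or $m+x\ge L$. Let $W_a$ and $W$ be functions of $b$ and an auxiliary variable $\omega$, where $b$, $\omega$ and the noise are independent. If $W_a\to W$ in probability and $W_a$ is bounded in $\mathbb L^7$, then*

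$$\mathbf E\Big[W_a\prod_{m=0}^{L-1}(1+\zeta_{m,Y_m})\Big]\longrightarrow\mathcal Z[W]\quad\text{in distribution}. \tag{14}$$

### A. Half space

Give the site $(i',j')$ the coordinates $m=i'+j'-2$ and $x=i'-j'$, and put $\zeta=w/\mathbb Ew-1$. Then $aw=\frac12(1+\zeta)$ in the bulk and $aw=(1+A/a)^{-1}(1+\zeta)$ on the boundary.

The factors $\frac12$ are the transition probabilities of $|S|$. One is left over at the endpoint, which lies in the bulk because $d\ge1$. So $2a^L\overline H(i,j)$ is the left side of (14), with

$$W_a=\mathbf 1_{|S_{L-1}|\ge d}\,(1+A/a)^{-N},\qquad N=\#\{m<L:S_m=0\}.$$

The number $N-1$ counts the downcrossings of $[0,1/a]$ by $|b|$ up to a time that tends to $t$. Lévy's downcrossing theorem [18] gives $N/a\to\ell_t$ in probability. Hence $W_a$ converges to the first weight in (2).

Both $S_m$ and $|S_m|-\#\{m'<m:S_{m'}=0\}$ are martingales with increments bounded by $1$, and $L=2ta^2$. By Azuma's inequality, $N/a$ has Gaussian tails uniformly in $a$. Thus $W_a$ is bounded in $\mathbb L^7$ for either sign of $A$, and Lemma 6 applies.

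### B. Full space

Follow the path backwards from $(i,j)$. Record a step $+1$ when its first coordinate decreases, and $-1$ otherwise. Put $\zeta=2aw-1$ at sites with first coordinate at least $2$, and $\zeta=0$ elsewhere. The latter sites satisfy $m+x\ge2(i-1)\ge L$.

The walk reaches the boundary column at the time $\tau$ of its $(i-1)$-th step $+1$. It does so at the site $(1,J)$, where

$$J=L-\tau=S_\tau-d+1.$$

We have $J\ge1$ exactly when $S_{L-1}\ge d$, and the rest of the polymer path is then forced. So $a^LF(i,j)$ is the left side of (14), with

$$W_a=\mathbf 1_{S_{L-1}\ge d}\prod_{r=1}^J(aw_{1,r}).$$

On this event $J\le\max_{m<L}S_m$, which is of order $a$. Hence $\tau/L\to1$ and $J/a\to b_t-X$ there, in probability.

The variables $\log(aw_{1,r})$ are i.i.d., with mean $-\nu/a+O(a^{-2})$, variance $1/a+O(a^{-2})$ and fourth moment $O(a^{-2})$. By Donsker's theorem for triangular arrays and Skorokhod's representation, we can realize them on an auxiliary space so that

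$$\sum_{r\le ax}\log(aw_{1,r})\longrightarrow\mathcal B(x)-\nu x$$

locally uniformly, almost surely. Thus $W_a$ converges in probability to the second weight in (2).

Finally, $\mathbb E(aw_{1,r})^7\le e^{C/a}$. The seventh moment of $W_a$ is therefore at most $\mathbf E\exp(C\max_{m<L}S_m/a)$, which is bounded. Lemma 6 applies again. This proves Proposition 5 and the Theorem. ∎

## VI. Conclusion

The cancellation found by Barraquand and Le Doussal already takes place on the lattice, where it is the rational identity (11). There the model has finitely many weights, and Lemma 2 turns the resulting equality of moments into an equality of laws. That lemma uses nothing about the polymer except homogeneity. It thus applies to any two log-gamma partition functions of the same length whose moments agree as rational functions under a common dilation of the parameters.

## Appendix A: Laplace transform: details

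We show that $\widetilde K=K_{u,t}$. Choose $\mathcal C$ in the strip $-\frac14\le\operatorname{Re}w\le|\nu|+1$, meeting each horizontal line once and vertical outside a compact set.

For fixed $w$, the poles of (5) in $z$ lie in $w+\mathbb Z$. So $\mathcal C+\frac12$ can be straightened to the vertical line through $w+\frac12$. During this deformation $\operatorname{Re}z\ge\frac14$, and $e^{tz^3/3}$ has Gaussian decay. On the new line we insert

$$\frac{\pi(2u)^{z-w}}{\sin\pi(z-w)}=\int_{\mathbb R}\frac{2u\,dr}{2u+e^{-r}}\,e^{-r(z-w)},\qquad 0<\operatorname{Re}(z-w)<1,$$

and integrate over $z$. This gives

$$\widetilde K(v,v')=\int_{\mathcal C}\frac{dw}{2\pi\mathbf i}\int_{\mathbb R}\frac{2u\,dr}{2u+e^{-r}}\,\phi(v+r)\,e^{-tw^3/3+(v'+r)w}\,\Gamma(\nu+w).$$

Taking $a_z=\kappa$ shows that $|\phi(x)|\le C_\kappa e^{-\kappa x}$ on $\mathbb R$ for every $\kappa>0$. Use $\kappa=\frac14$ for $r<0$ and $\kappa=|\nu|+2$ for $r>0$. The integrand is then bounded by $e^{-|r|/2}$ times an integrable function of $w$, so the integrals can be exchanged.

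Finally, deform $\mathcal C$ into $\mathcal C_{a_w}$. No pole is crossed, and $e^{-tw^3/3}$ has at least Gaussian decay between the two contours. The $w$ integral is therefore $\psi(v'+r)$. ∎

## Appendix B: Continuum limit: details

We prove Lemma 6. Attach to $(m,x)$ the cell $[\frac m{2a^2},\frac{m+1}{2a^2})\times[\frac{x-1}a,\frac{x+1}a)$, of area $a^{-3}$. Let $\rho_k^a[V]$ be the step function equal to

$$(a/2)^k\,\mathbf E\big[V;\ Y_{m_1}=x_1,\dots,Y_{m_k}=x_k\big]$$

on products of cells with $m_1<\dots<m_k$, and to zero elsewhere.

**A uniform bound.** Let $\rho$ be $\rho_k$ or $\rho_k^a$. At fixed times, $\rho[1]$ has mass at most $1$ and is bounded by $C^k\prod_l(s_l-s_{l-1})^{-1/2}$, where $s_0=0$. Since $s^{-3/4}$ is integrable at $0$, it follows that $\int\rho[1]^{5/2}\le C^k$. Also $\int\rho[V^6]\le(t^k/k!)\,\mathbf EV^6$. Two applications of Hölder's inequality give

$$\int\rho[V]^2\le\int\rho[V^6]^{1/3}\rho[1]^{5/3}\le C^k(k!)^{-1/3}\,(\mathbf EV^6)^{1/3}. \tag{15}$$

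**Convergence of the kernels.** We claim that $\rho_k^a[W_a]\to\rho_k[W]$ in $\mathbb L^2$, with $\omega$ included among the integration variables.

First take $V=g(b_{t_1},\dots,b_{t_n};\omega)$, where $g$ is bounded and is continuous in its first $n$ arguments. Let $V_a$ be the same expression with $b_s$ replaced by $S_{\lfloor2a^2s\rfloor}/a$. Apply the local limit theorem and Scheffé's lemma to the joint law of the walk at the times $s_l$ and $t_r$, summing over signs if $Y=|S|$. With dominated convergence in $\vec s$ and $\omega$, this gives $\rho_k^a[V_a]\to\rho_k[V]$ in $\mathbb L^1$. These kernels are bounded in $\mathbb L^{5/2}$, so they also converge in $\mathbb L^2$.

Now $W_a\to W$ and $V_a\to V$ in $\mathbb L^6$. By (15),

$$\limsup_{a\to\infty}\big\|\rho_k^a[W_a]-\rho_k[W]\big\|_2\le C_k\|W-V\|_6.$$

Weights $V$ of this form are dense in $\mathbb L^6$, so the claim follows.

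**Convergence of the noise.** Let $G_{m,x}$ be $a^{3/2}$ times the integral of $\xi$ over the cell of $(m,x)$. These variables are independent standard Gaussians. Realize $\zeta_{m,x}$ as a nondecreasing function of $G_{m,x}$, and put $\tilde\zeta=\sqrt{2a}\,\zeta$. At a non-exceptional site, $\tilde\zeta$ has variance $2a/(2a-1)$, and it is asymptotically standard Gaussian by the central limit theorem for gamma variables. The monotone coupling therefore gives $\|\tilde\zeta-G\|_2\to0$.

Expand the product in (14). The term of order $k$ is

$$2^{k/2}a^{-3k/2}\sum_{\vec m,\vec x}\rho_k^a[W_a]\prod_l\tilde\zeta_{m_l,x_l}.$$

Replacing $\tilde\zeta$ by $G$ turns it into $2^{k/2}\int\rho_k^a[W_a]\,d\xi^{\otimes k}$. By orthogonality, the mean square error is

$$2^k\,\mathbb E\int\rho_k^a[W_a]^2\,e_a,\qquad\text{where }e_a=\mathbb E\Big(\prod_l\tilde\zeta_{m_l,x_l}-\prod_lG_{m_l,x_l}\Big)^2$$

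on each product of cells. The function $e_a$ is bounded by $C^k$. It tends to zero almost everywhere, because a point with $s<t$ and $x\ne0$ eventually lies in a non-exceptional cell. Since the kernels converge in $\mathbb L^2$, the error tends to zero.

Each term thus converges in $\mathbb L^2$ to the corresponding term of $\mathcal Z[W]$. By (15) its norm is at most $C^{k+1}(k!)^{-1/6}$, uniformly in $a$. These bounds are summable, which proves (14). ∎
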